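# On the convergence rate attainable with a given control Lyapunov function, with an application to tumor dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe stabilizing controllers are commonly required to decrease a given control Lyapunov function (CLF) and to satisfy a control barrier function (CBF) inequality. In this paper we ask how much convergence speed this costs for an underactuated input-affine system without input bounds. We assume that the quadratic part of the CLF is a CLF for the linearization, and that one feedback meeting both requirements exists. Feedback laws that are differentiable at the equilibrium then have a finite speed limit. We show that static Lipschitz laws attain every exponential rate below that of the slowest uncontrollable mode, with the same CLF, CBF and certified domain of attraction. If the linearization is controllable, one continuous static law converges faster than every exponential. For controllable linear plants with a quadratic CLF, every state can be steered to zero in a fixed time with the CLF decreasing, and linear gains of a fixed period attain every rate without peaking. Convexity cannot replace the assumption on the quadratic part: we give a convex quartic CLF in dimension three that limits the rate for all inputs. The assumptions are checked locally for a 3D tumor model.

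## I. Introduction

A CLF $W$ yields a stabilizing feedback through Sontag's formula [2], and a CBF $h$ yields a safe one through a quadratic program [3]. When the two functions share a control [4], both inequalities can be enforced together [1], [5]. Van Gemert, Lazar and Weiland [1] use this to certify the intersection of the safe set with a sublevel set of $W$ as a domain of attraction. They also insert a gain $\gamma$ into Sontag's formula, to adjust the speed of convergence while $W$ stays fixed.

This raises a question that, to our knowledge, has not been studied: *how fast can the state converge if a prescribed CLF must decrease at all times?*

There are two reasons to expect a limit. First, where $\nabla W^\top g=0$ the input has no effect on $\dot W$. This restricts every design based on a pointwise decay inequality, including tunable formulas [1], [6] and shaped comparison functions [7]. Second, fast poles cause peaking [8], [9], which a decreasing $W$ forbids. Constant gains that make a given norm decrease are studied in [10], [11]. Arbitrarily fast designs without overshoot are known [12], [13], but they constrain selected outputs and not a prescribed CLF.

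In this paper we show that, for nondegenerate CLFs, the limit disappears once the feedback may be nondifferentiable at the equilibrium (Theorem III.4). The construction first makes $W$ decrease at a *small constant* rate. This aligns the trajectories with a single ray, which can then be turned into a direction of fast decay. The quantity $-\log\|x\|$ schedules these steps, so the feedback is static. For controllable linear plants, the same alignment gives finite-time steering and fast periodic linear gains (Theorem III.5). For degenerate convex CLFs the conclusion can fail (Theorem III.7).

We borrow several ideas: projecting a homogeneous system onto the sphere [14], moving along a curve of equilibria [15], chaining local controllers [16], and using a power of the remaining time as in prescribed-time control [17].

## II. Preliminaries

Let $\|\cdot\|$ denote the two-norm and its induced matrix norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathbb S$ the unit sphere of $\mathbb R^n$. Write $\|x\|_P^2=x^\top Px$. Consider the system

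$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

with $f,g$ of class $C^1$ and the equilibrium pair shifted to $(0,0)$. Let $A=Df(0)$ and $B=g(0)$. Throughout, $0<\operatorname{rank}B<n$. Define

$$\lambda^*=\min\{-\operatorname{Re}s:\ \operatorname{rank}[\,sI-A\ \ B\,]<n\},$$

with $\lambda^*=\infty$ if $(A,B)$ is controllable.

Let $W$ be $C^1$ and positive definite, and put $a=\nabla W^\top f$ and $b=\nabla W^\top g$. It is a CLF on a set if $a(x)<0$ at each nonzero point of the set where $b(x)=0$.

**Definition II.1.** The CLF $W$ is *nondegenerate* if it is $C^2$ near $0$, $P:=\nabla^2W(0)\succ0$, and $x^\top PAx<0$ whenever $x\ne0$ and $B^\top Px=0$.

By Finsler's lemma, the last condition holds exactly when some gain $K$ satisfies

$$P(A+BK)+(A+BK)^\top P\prec0. \tag{2}$$

We call such gains *contractive*. They form an open convex set. Every quadratic CLF of a linear plant is nondegenerate, as is every quadratic CLF computed from (2).

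Let $h$ be $C^1$ with $h(0)>0$, and let $\alpha_h$ be of extended class $\mathcal K$. Fix $c^*>0$ such that $\Omega=\{W\le c^*\}\cap\{h\ge0\}$ is compact. This is the form of the domain of attraction in [1]. Put $\Omega_c=\{x\in\Omega:W(x)\le c\}$.

**Definition II.2.** A continuous feedback $\phi$ on $\Omega$ with $\phi(0)=0$ is *admissible* if it is locally Lipschitz away from $0$, renders $\Omega$ invariant, and satisfies

$$\nabla W^\top(f+g\phi)<0,\qquad \nabla h^\top(f+g\phi)\ge-\alpha_h(h)\qquad\text{on }\Omega\setminus\{0\}. \tag{3}$$

It *has rate* $\lambda>0$ if, for some $C$, all closed-loop solutions in $\Omega$ satisfy $\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|$.

Suppose $W$ is nondegenerate and, at each point of $\Omega\setminus\{0\}$, some input satisfies both inequalities in (3) strictly. Then an admissible feedback exists: join these inputs by a partition of unity, using a contractive gain near $0$. Finitely many CBFs can be treated in the same way throughout.

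### A. Two speed limits

The formula used in [1] is

$$u_{son}=-\frac{a+\gamma\sqrt{a^2+\|b\|^4}}{\|b\|^2}\,b^\top\qquad(b\neq0). \tag{4}$$

On approaching a point where $b=0$ and $a<0$, we have $\|u_{son}\|\sim|\gamma-1|\,|a|/\|b\|$. Thus (4) is unbounded there for $\gamma\ne1$, and the smoothness asserted in [1, Lemma II.7] requires $\gamma=1$ whenever such an approach is possible.

The second limit is a version of the peaking phenomenon [8], [9]. We include a short proof.

**Proposition II.3.** *Let $W$ be nondegenerate, use coordinates in which $P=I$, and let $\nu$ be a unit vector with $\nu^\top B=0$. If an admissible feedback is differentiable at $0$ and has rate $\lambda$, then $\lambda\le(1+\sqrt2\,n)\|A^\top\nu\|$.*

*Proof.* Let $F=A+BD\phi(0)$. By (3), $F+F^\top\preceq0$. For fixed $t$, Gronwall's inequality gives $x(t)=e^{Ft}x(0)+o(\|x(0)\|)$. Hence $\|e^{Ft}\|\le Ce^{-\lambda t}$.

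The matrix $G=F^{-1}$ therefore has eigenvalues of modulus at most $1/\lambda$, and $H=-(G+G^\top)\succeq0$. If $R$ is the strictly upper triangular part of a complex Schur form of $G$, then

$$\sqrt2\,\|R\|_F\le\|H\|_F\le\operatorname{tr}H\le2n/\lambda .$$

So $\|G\|\le(1+\sqrt2\,n)/\lambda$. The claim follows from $\nu^\top=\nu^\top FG=\nu^\top AG$. ∎

### B. Motivating example and problem statement

The linear example in [1] is $\dot x_1=-x_2$, $\dot x_2=-x_1+u$. To the printed precision, its CLF is $W=x_1^2+(1+\sqrt2)(x_1-x_2)^2$. Put $\beta=(1+\sqrt2)^{-1/2}$, $z=x_1$, $y=(x_1-x_2)/\beta$ and $\tilde u=y-u/\beta$. Then

$$\dot z=-z+\beta y,\qquad \dot y=\tilde u,\qquad W=z^2+y^2. \tag{5}$$

On $y=0$ we have $\dot W=-2W$ for every input. An inequality $\dot W\le-2\lambda W$ can therefore certify at most $\lambda=1$.

A feedback $\tilde u=k_1z-k_2y$ gives $\dot W\le0$ exactly when $(\beta+k_1)^2\le4k_2$. Its poles lie in $\operatorname{Re}s\le-\lambda$ exactly when $k_2\ge2\lambda-1$ and $(\lambda-1)(\lambda-k_2)\ge\beta k_1$. With the best choice $k_1=-\beta-2\sqrt{k_2}$, the last condition becomes

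$$\sqrt{\lambda(k_2+1-\lambda)}-\sqrt{k_2}\le\beta .$$

For $\lambda>1$ the left side increases with $k_2$. Taking $k_2=2\lambda-1$ and linearizing as in Proposition II.3, we find that admissible laws differentiable at $0$ are limited to

$$\lambda\le1+\beta+\sqrt{2\beta}\approx2.78. \tag{6}$$

*Problem statement:* Given $W$, $h$ and $\Omega$, determine the supremum of the rates of admissible Lipschitz feedback laws.

## III. Main results

We begin with the linear plant $\dot x=Ax+Bu$, assuming that a contractive gain exists.

**Lemma III.1.** *A linear change of coordinates taking $P$ to $I$, and a substitution $u=K_1x+\omega w$ with scalar $w$, bring the linear plant to the form*

$$\dot z=Zz+dy,\qquad \dot y=-d^\top z+w,\qquad x=(z,y)\in\mathbb R^{n-1}\times\mathbb R, \tag{7}$$

*where $D:=-\tfrac12(Z+Z^\top)\succ0$. The uncontrollable eigenvalues are unchanged.*

*Proof.* Choose $\omega$ with $\|B\omega\|_P=1$. Heymann's lemma [18] states that if $(A,B)$ is controllable and $B\omega\neq0$, then $(A+BK,B\omega)$ is controllable for some $K$. Applied on the reachable subspace, it gives a $K$ for which $(A+BK,B\omega)$ and $(A,B)$ have the same reachable subspace.

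This property holds wherever a certain nonzero polynomial in $K$ does not vanish. Hence it holds for some contractive $K$. Choose $P$-orthonormal coordinates whose last basis vector is $B\omega$. The upper left block $Z$ of $A+BK$ then satisfies $Z+Z^\top\prec0$, and the last row can be set by a further feedback along $\omega$. ∎

Write $\xi=x/\|x\|=(\zeta,\eta)$ and $w=\|x\|\kappa$. The *instantaneous rate* of (7) is

$$\rho:=-\tfrac{d}{dt}\log\|x\|=\zeta^\top D\zeta-\eta\kappa, \tag{8}$$

and the direction $\xi$ obeys

$$\dot\zeta=(Z+\rho I)\zeta+d\eta,\qquad \dot\eta=\|\zeta\|^2\kappa-d^\top\zeta+\eta\,\zeta^\top D\zeta. \tag{9}$$

Fix $\varepsilon>0$ with $D-\varepsilon I\succ0$, and define

$$q=-(Z+\varepsilon I)^{-1}d,\qquad p=\frac{(q,1)}{\sqrt{1+\|q\|^2}}.$$

**Aligning law.** For $M>0$, let

$$\kappa_M(\xi)=\begin{cases}\min\{M,\kappa_\infty(\xi)\}&\text{if }\eta>0,\\ M&\text{if }\eta\le0,\end{cases}\qquad \kappa_\infty(\xi)=\frac{\zeta^\top D\zeta-\varepsilon}{\eta}. \tag{10}$$

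The law $\kappa_\infty$ gives $\rho=\varepsilon$. It tends to $+\infty$ uniformly as $\eta\downarrow0$, so $\kappa_M$ is Lipschitz on $\mathbb S$. For $0<\delta<\frac12$, define the cap $\mathcal N_\delta=\{\xi\in\mathbb S:\eta<0,\ \|\zeta\|<\delta\}$.

**Lemma III.2.** *For each $\delta$ and all sufficiently large $M$, the law (10) has the following properties.*

1. *$\rho\ge\varepsilon$ on $\mathbb S$, and $\rho\ge M/2$ on $\mathcal N_\delta$.*
2. *$\dot\eta\ge1$ on $\partial\mathcal N_\delta$, so no trajectory enters the cap.*
3. *$\xi(t)\to p$ uniformly for $\xi(0)\in\mathbb S\setminus\mathcal N_\delta$.*

*Proof.* Put $M_0=(1+\|d\|+\|D\|)/\delta^2$. Choose $\eta_1\in(0,\frac12)$ such that $\kappa_\infty\ge M_0$ for $0<\eta\le\eta_1$. Let $M$ be at least $M_0$, $\varepsilon$ and $\max_{\eta\ge\eta_1}\kappa_\infty$.

For $\eta>0$, the inequality $\kappa_M\le\kappa_\infty$ gives $\rho\ge\varepsilon$. For $\eta\le0$, we have $\rho=\zeta^\top D\zeta+M|\eta|\ge\varepsilon$. Since $|\eta|\ge\frac12$ on the cap, item 1 follows.

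On $\{\eta\le\eta_1\}\setminus\mathcal N_\delta$ we have $\|\zeta\|\ge\delta$ and $\kappa_M\ge M_0$, so (9) gives $\dot\eta\ge1$. This proves item 2. It also shows that every trajectory outside the cap reaches $\{\eta\ge\eta_1\}$ within time $2$ and stays there.

On that set $\rho=\varepsilon$. Hence $\dot\zeta=(Z+\varepsilon I)(\zeta-\eta q)$, while $\|\xi\|=1$ gives $\dot\eta=-\zeta^\top\dot\zeta/\eta$. Therefore

$$\frac{d}{dt}\big(q^\top\zeta+\eta\big)=\Big(q-\frac\zeta\eta\Big)^{\!\top}\dot\zeta=\frac1\eta(\zeta-\eta q)^\top(D-\varepsilon I)(\zeta-\eta q). \tag{11}$$

The right side is positive except at $\xi=p$. Thus $\|\xi-p\|^2=2-2p^\top\xi$ is a strict Lyapunov function on the compact invariant set $\{\eta\ge\eta_1\}$, which proves item 3. ∎

Next, we turn the ray through $p$ into a fast ray. Trajectories can leave the cap arbitrarily late, so the alignment has to be repeated at all scales.

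**Proposition III.3.** *For every $\lambda\in(0,\lambda^*)$, system (7) has a globally Lipschitz static feedback, vanishing at $0$, such that $\inf_{x\ne0}\rho>0$ and all solutions satisfy $\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|$ for some $C$.*

*Proof.* Choose $\Lambda\in(\lambda,\lambda^*)$ and $\sigma\in(\lambda/\Lambda,1)$, and take $\varepsilon<\Lambda$.

**Step 1: An arc of invariant rays.** For $\mu\in[\varepsilon,\Lambda]$, place one controllable pole of (7) at $-\mu$ and the others at $-\Lambda-1$. This can be done with $w=k_\mu x$ and $k_\mu$ continuous in $\mu$. Let $F_\mu$ be the closed-loop matrix.

The eigenvalue $-\mu$ is simple. The other eigenvalues do not depend on $\mu$ and have real part below $-\Lambda$. By compactness, there is $C_1\geq1$ with

$$\|e^{(F_\mu+\mu I)t}\|\le C_1\qquad(t\ge0,\ \mu\in[\varepsilon,\Lambda]). \tag{12}$$

Choose unit eigenvectors $v(\mu)$ for $-\mu$ continuously. Their components satisfy $(Z+\mu I)\zeta+d\eta=0$, so we can take $v(\varepsilon)=p$.

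The arc $v$ avoids the point $(0,-1)$. For $d\ne0$ this follows from the last equation. For $d=0$ the reachable subspace is the $y$-axis, and $v\equiv(0,1)$.

**Step 2: Local laws.** Let $\mathcal B_\mu(r)=\{\xi\in\mathbb S:\|\xi-v(\mu)\|\le r\}$. At $v(\mu)$ the feedback $k_\mu$ gives $\rho=\mu$. We can thus choose $r\in(0,1)$ and $\delta$ such that, for all $\mu$, this feedback gives $\rho\ge\sigma\mu$ on $\mathcal B_\mu(2r)$, and $\mathcal B_\mu(2r)$ misses the closure of $\mathcal N_\delta$. Fix $M\ge2\lambda$ as in Lemma III.2.

Let $\chi_\mu:\mathbb S\to[0,1]$ be Lipschitz, equal to $1$ on $\mathcal B_\mu(r)$ and to $0$ outside $\mathcal B_\mu(2r)$. Define

$$\hat\kappa_\mu=\chi_\mu\,k_\mu\xi+(1-\chi_\mu)\kappa_M .$$

Since (8) is affine in $\kappa$, this law gives $\rho\ge\sigma\varepsilon$ on $\mathbb S$.

Put $s=r/(6C_1)$ and let $\xi(0)\in\mathcal B_\mu(3s)$. By (12), $e^{(F_\mu+\mu I)t}\xi(0)$ stays within $r/2$ of $v(\mu)$. It converges, uniformly in $\xi(0)$, to a positive multiple of $v(\mu)$. Its normalization stays in $\mathcal B_\mu(r)$, so it is the solution of (9) under $\hat\kappa_\mu$. Hence $\hat\kappa_\mu$ attracts $\mathcal B_\mu(3s)$ uniformly to $v(\mu)$, with $\rho\ge\sigma\mu$ along the way.

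**Step 3: Scheduling.** Choose $\varepsilon=\mu_0<\dots<\mu_J=\Lambda$ with $\|v(\mu_j)-v(\mu_{j-1})\|\le s$. Put $\kappa^0=\kappa_M$ and $\kappa^j=\hat\kappa_{\mu_j}$ for $j\ge1$.

Define $\kappa(\theta,\xi)$ periodically in $\theta$ as follows. One period contains phases $0,\dots,J$ of lengths $L_0,\dots,L_J$, and $\kappa=\kappa^j$ in phase $j$. Each phase is followed by a transition of length $\ell$, on which $\kappa$ is interpolated linearly in $\theta$ to the next law. The last transition returns to $\kappa^0$. Let $\Theta$ be the period, and set

$$w(x)=\|x\|\,\kappa\big(-\log\|x\|,\ x/\|x\|\big),\qquad w(0)=0. \tag{13}$$

This map is locally Lipschitz away from $0$ and satisfies $w(e^{-\Theta}x)=e^{-\Theta}w(x)$. It is therefore globally Lipschitz.

Along solutions, $\theta=-\log\|x\|$ and $\xi$ satisfy

$$\sigma\varepsilon\le\dot\theta=\rho\le C_2,\qquad\|\dot\xi\|\le C_2,$$

with $C_2$ independent of the lengths. Take $\ell=\sigma\varepsilon s/C_2$, so that $\xi$ moves by at most $s$ during a transition.

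Phase $j$ takes time at least $L_j/C_2$. By Lemma III.2, we can choose $L_0$ so that phase $0$ maps $\mathbb S\setminus\mathcal N_\delta$ into $\mathcal B_{\mu_0}(s)$. By Step 2, for $0<j<J$ we can choose $L_j$ so that phase $j$ maps $\mathcal B_{\mu_j}(3s)$ into $\mathcal B_{\mu_j}(s)$.

A trajectory that starts a period outside the cap then starts each phase $j\ge1$ in $\mathcal B_{\mu_j}(3s)$. In particular, $\rho\ge\sigma\Lambda>\lambda$ throughout phase $J$. The length $L'=\Theta-L_J$ is already fixed. For $L_J$ large enough, this trajectory completes the period in time at most

$$\frac{L'}{\sigma\varepsilon}+\frac{L_J}{\sigma\Lambda}\le\frac\Theta\lambda. \tag{14}$$

**Step 4: All trajectories.** The laws $\kappa^j$ agree with $\kappa_M$ near the closed cap. Hence no trajectory enters the cap, and $\dot\theta\ge\lambda$ inside it.

Any interval $[0,t]$ thus consists of an initial part in the cap, complete periods satisfying (14), and at most two incomplete periods. It follows that

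$$t\le\frac{\theta(t)-\theta(0)}\lambda+\frac{2\Theta}{\sigma\varepsilon}.$$

This is the claimed estimate, with $C=e^{2\lambda\Theta/(\sigma\varepsilon)}$. ∎

We can now answer the question for the nonlinear system.

**Theorem III.4.** *Consider system (1) with a nondegenerate CLF $W$, and assume that an admissible feedback $\phi_0$ exists.*

*(i) For every $\lambda\in(0,\lambda^*)$ there is a Lipschitz admissible feedback with rate $\lambda$. It can be chosen equal to $\phi_0$ outside any given neighborhood of $0$. No Lipschitz admissible feedback has a rate above $\lambda^*$.*

*(ii) If $(A,B)$ is controllable, there is a single admissible feedback such that*

$$\lim_{t\to\infty}\ \sup_{x(0)\in\Omega}e^{\lambda t}\|x(t)\|=0\qquad\text{for every }\lambda>0.$$

*Proof.* (i) Take $\lambda'\in(\lambda,\lambda^*)$. Lemma III.1 and Proposition III.3 give a globally Lipschitz feedback $k$ for the linearization, with $k(0)=0$. It has rate $\lambda'$ with some constant $C$, and

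$$x^\top P(Ax+Bk(x))\le-\rho_0\|x\|_P^2$$

for some $\rho_0>0$. Now $f+gk=Ax+Bk+o(\|x\|)$ and $\nabla W=Px+o(\|x\|)$. So $k$ gives $\dot W\le-\rho_0W$ for (1) near $0$. The CBF inequality also holds near $0$, because $h(0)>0$ and $f+gk\to0$.

Choose $c$ so small that both statements hold on $\Omega_c$, and that $\Omega_c$ lies in the interior of $\Omega$ and in the given neighborhood. Then $\Omega_c$ is invariant under $k$. Solutions in it satisfy $\|x(t)\|=O(\|x(0)\|)$ uniformly in $t$, since $W$ is comparable to $\|x\|^2$.

Choose $T$ with $Ce^{-\lambda'T}\le\frac12e^{-\lambda T}$. By Gronwall's inequality, the solutions of (1) and of its linearization under $k$ differ at time $T$ by $o(\|x(0)\|)$. After reducing $c$, we obtain $\|x(T)\|\le e^{-\lambda T}\|x(0)\|$ on $\Omega_c$. Iterating gives rate $\lambda$ there.

Let $\chi$ be Lipschitz with values in $[0,1]$, equal to $1$ on $[0,c/2]$ and to $0$ on $[c,\infty)$. Put

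$$\phi=\chi(W)\,k+(1-\chi(W))\,\phi_0 .$$

This feedback is Lipschitz and satisfies (3), since (3) is affine in the input. It equals $\phi_0$ near $\partial\Omega$, so $\Omega$ remains invariant. By compactness, all solutions reach $\Omega_{c/2}$ in bounded time. Hence $\phi$ has rate $\lambda$ on $\Omega$.

For the upper bound, let $\lambda^*<\infty$. Take a nonzero complex row vector $\nu$ with $\nu A=s\nu$, $\nu B=0$ and $\operatorname{Re}s=-\lambda^*$. Under a Lipschitz admissible feedback with rate $\lambda$, we have $\nu x(t)=e^{st}\nu x(0)+o(\|x(0)\|)$ for fixed $t$. Let $x(0)\to0$ along a ray outside $\ker\nu$. This gives $e^{-\lambda^*t}\le C'e^{-\lambda t}$ with $C'$ independent of $t$, so $\lambda\le\lambda^*$.

(ii) For each integer $j\ge1$, the argument above gives a Lipschitz feedback $k_j$ and a level $\bar c_j\le1$. On $\Omega_{\bar c_j}$ this feedback satisfies (3), together with

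$$\dot W\le-\rho_jW,\qquad W(x(t))\le C_je^{-2jt}W(x(0)).$$

We may take $C_j\ge1$ and $\rho_j>0$ nonincreasing. Put $\tau_j=\rho_j^{-1}\log2+\log C_j$. Choose levels $c_j\le\bar c_j$ with

$$c_{j+1}<c_j/2,\qquad \sup_{\Omega_{c_j}}\|k_j\|\le1/j,\qquad \log(1/c_j)\ge j(\tau_1+\dots+\tau_j).$$

Use $k_0:=\phi_0$ where $W\ge c_1$, and $k_j$ where $c_{j+1}\le W\le c_j/2$. Interpolate between $k_{j-1}$ and $k_j$ where $c_j/2\le W\le c_j$. The resulting feedback is continuous at $0$ and admissible.

For $j\ge2$, lowering $\log W$ by $\Delta$ inside the shell $c_{j+1}\le W\le c_j$ takes time at most $\tau_j+\Delta/(2j)$. Fix $i\ge2$, and let $T_i$ bound the time needed to reach $\Omega_{c_i}$. If $j\ge i$ and $c\in[c_{j+1},c_j]$, then every solution reaches $\Omega_c$ by time

$$T_i+\Big(\frac1{2i}+\frac1j\Big)\log\frac1c .$$

As $i$ is arbitrary, the reaching time is $o(\log(1/c))$ uniformly on $\Omega$, which proves (ii). ∎

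In Theorem III.4(i), the time before the fast decay sets in may grow with $\lambda$. For linear plants, a periodic gain keeps it bounded.

**Theorem III.5.** *Let $\dot x=Ax+Bu$ be controllable, with CLF $W=\frac12x^\top Px$. There is $T>0$, depending only on $(A,B,P)$, with the following properties.*

*(i) Every state can be steered to $0$ within time $T$ by a bounded piecewise continuous input, with $\dot W<0$ until arrival.*

*(ii) For every $\lambda>0$ there is a smooth $nT$-periodic gain $K(t)$ that satisfies (2) at every $t$, and for which $u=K(t)x$ gives*

$$\|x(t)\|_P\le\min\big\{1,\ e^{-\lambda(t-t_0-2nT)}\big\}\,\|x(t_0)\|_P\qquad(t\ge t_0).$$

*Proof.* We work with (7), which is controllable, and fix $\varepsilon,\delta,M$ as in Lemma III.2.

(i) By the controllable canonical form, there is an invertible $S$ such that the trajectories with continuous input are

$$x=S(\psi,\dot\psi,\dots,\psi^{(n-1)})^\top,\qquad\psi\in C^n.$$

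Scale $S$ so that $\psi=e^{-\varepsilon t}$ gives the trajectory $e^{-\varepsilon t}p$.

For an integer $N>n$, put $t_N=N/\varepsilon$ and $\psi_N=(1-t/t_N)^N$. Then $\psi_N^{(i+1)}=-(N-i)\psi_N^{(i)}/(t_N-t)$. The corresponding trajectory satisfies

$$\dot x=-\frac{(NI-G)x}{t_N-t},\qquad G=S\operatorname{diag}(0,\dots,n-1)S^{-1}.$$

If $N>\|G\|$, then $x^\top\dot x<0$ on $[0,t_N)$ and $x(t_N)=0$.

Take smooth functions $\varphi_0,\dots,\varphi_{n-1}$ that vanish on $[1,\infty)$ and satisfy $\varphi_i^{(j)}(0)=\delta_{ij}$ for $j<n$. For a given $x_0$, choose the coefficients in $\psi=\psi_N+\sum_ia_i\varphi_i$ so that $x(0)=x_0$. As $N\to\infty$ and $x_0\to p$, we have $a_i\to0$ and $\psi\to e^{-\varepsilon t}$ in $C^n[0,1]$.

Hence, for one large $N$ and all $x_0$ near $p$, the inequality $x^\top\dot x<0$ holds on $[0,1]$. After time $1$ we have $\psi=\psi_N$. By scaling, a conic neighborhood of $p$ is steered to $0$ in time $t_N$ with $\dot W<0$.

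By Lemma III.2, every nonzero state with $y\ge0$ reaches this cone in a fixed time with $\dot W<0$. States with $y<0$ are covered by the symmetry $(x,w)\mapsto(-x,-w)$.

(ii) We first show that any pair $(x,w)$ with $\dot W<0$, that is, with $yw<z^\top Dz$, is produced by some contractive gain. The gain $w=k_z^\top z-k_yy$ is contractive exactly when $4k_y>k_z^\top D^{-1}k_z$. If $y\ne0$, take

$$k_z=\frac{2Dz}y,\qquad k_y=\frac{2z^\top Dz-yw}{y^2}>\frac{z^\top Dz}{y^2}=\tfrac14k_z^\top D^{-1}k_z .$$

If $y=0$, take any $k_z$ with $k_z^\top z=w$, and then take $k_y$ large.

Fix $0<\vartheta<e^{-\lambda nT}/\sqrt n$. Stop a trajectory from (i) when $\|x\|=\vartheta\|x(0)\|$. At each time $t$, choose a contractive row $k_t$ with $k_tx(t)=w(t)$. For $t'$ near $t$ in the same continuity piece, the gain

$$k_t+\big(w(t')-k_tx(t')\big)\frac{x(t')^\top}{\|x(t')\|^2}$$

is contractive and produces $w(t')$. A finite cover yields a piecewise continuous gain that reproduces the stopped trajectory and takes values in a compact set of contractive gains. Extend it to length $T$ by a constant contractive gain. This block shrinks one chosen vector by at least the factor $\vartheta$ and increases the norm of none.

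Concatenate $n$ blocks, designing block $i$ for the image of the $i$-th basis vector under the preceding blocks. Each column of the total transition matrix $\Phi$ then has norm at most $\vartheta$. Hence $\|\Phi\|\le\sqrt n\,\vartheta<e^{-\lambda nT}$.

Extend the gain periodically and mollify it. It remains contractive by convexity. The strict bound on $\Phi$ persists, because the mollified gains are uniformly bounded and converge in $L^1$. Finally, $[t_0,t]$ contains at least $(t-t_0)/(nT)-2$ complete periods, which gives the estimate. ∎

**Remark III.6.** The time $T$ cannot be made arbitrarily small. With $P=I$ and $\nu$ as in Proposition II.3, a trajectory from $x(0)=\nu$ with nonincreasing $W$ satisfies $|\nu^\top\dot x|\le\|A^\top\nu\|$. Thus $T\ge1/\|A^\top\nu\|$.

The standing assumption on $W$ in [1] is convexity. The next result shows that this does not suffice, even for open-loop inputs.

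**Theorem III.7.** *Consider the controllable system*

$$\dot z_1=\delta z_1+z_2,\qquad\dot z_2=-z_1+\delta z_2+y,\qquad\dot y=u .$$

*Let $V=z_1^2+4\delta z_1z_2+z_2^2$ and $l=y+44\delta z_2$. For all sufficiently small $\delta>0$,*

$$W=V^2+\delta^{-2}\big(y^4+10^{-3}l^4\big)$$

*is a convex global CLF. If $y(0)=0$ and a locally integrable input makes $W$ nonincreasing, then $\|z(t)\|\ge e^{-3t}\|z(0)\|$ for all $t\ge0$.*

*Proof.* For $\delta<\frac12$, $W$ is positive definite and is a sum of convex functions. We have

$$b=4\delta^{-2}\big(y^3+(l/10)^3\big),\qquad a=2V\dot V+176\,\delta^{-1}(l/10)^3\dot z_2 .$$

Thus $b=0$ exactly on the plane $y=-4\delta z_2$. There $l/10=4\delta z_2$ and $\dot V=-2\delta\|z\|^2-8\delta^2z_1z_2$. So $a=-(4\delta+O(\delta^2))\|z\|^4$ on this plane, and $W$ is a CLF.

Write the first two equations as $\dot z=Z(z-qy)$, where $Z+Z^\top=2\delta I$ and $\|q\|=(1+\delta^2)^{-1/2}\le1$. For $\tilde z=z-qy$ we obtain $\dot{\tilde z}=Z\tilde z-qu$.

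Consider the region $\mathcal U=\{|y|<\|\tilde z\|<2|y|\}$, in which $\|z\|\le3|y|$. For small $\delta$ we have $0<l/y\le1.1$ and $|\dot z_2|\le5|y|$ there. Also $2V\dot V=O(y^4)$ uniformly in small $\delta$. Since $176\cdot0.11^3\cdot5<1.18$, it follows that on $\mathcal U$

$$|a|\le\tfrac43\delta^{-1}y^4,\qquad b\operatorname{sgn}y\ge4\delta^{-2}|y|^3 .$$

Therefore $a+bu\le0$ forces $u_s:=u\operatorname{sgn}y\le\delta|y|/3$. At almost every time spent in $\mathcal U$,

$$\frac d{dt}\big(\|\tilde z\|-2|y|\big)\ge\delta|y|-|u_s|-2u_s\ge0 .$$

A trajectory leaving the cone $\{\|\tilde z\|\ge2|y|\}$ at a nonzero point would enter $\mathcal U$, which this inequality rules out.

In the cone $\|z\|\ge|y|$, so $\|\dot z\|\le3\|z\|$. A trajectory with $y(0)=0$ and $z(0)\ne0$ starts in the cone. It therefore never reaches the origin, remains in the cone, and obeys the stated bound. ∎

In this example $\sqrt W$ is a CLF that is homogeneous of degree two. Applied to it, (4) with $\gamma=1$ gives a Lipschitz feedback that decreases $W$. So, with $h\equiv1$, all hypotheses of Theorem III.4 other than nondegeneracy hold.

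We now return to example (5), where no scheduling is needed. For $\Lambda>1$, the feedback

$$\tilde u_\Lambda=-\beta^{-1}(\Lambda-1)^2z-(2\Lambda-1)y$$

places both poles at $-\Lambda$. Consider

$$\min_{\tilde u}\ (\tilde u-\tilde u_\Lambda)^2\qquad\text{s.t.}\quad\dot W\le-W. \tag{15}$$

The solution is homogeneous of degree one. It is Lipschitz because the constraint is inactive in a cone around $y=0$.

An invariant ray with active constraint would have $\rho=\frac12$, and hence $z=2\beta y$. There $\tilde u_\Lambda=-\frac12y-2(\Lambda-\frac12)^2y$ satisfies the constraint strictly, so no such ray exists. The only invariant rays therefore lie on the eigenline $\beta y=(1-\Lambda)z$, where $\rho=\Lambda$.

Every other direction moves monotonically along a half circle, and spends a uniformly bounded time outside any given conic neighborhood of that line. Hence (15) has every rate below $\Lambda$, whereas laws differentiable at $0$ are limited to about $2.78$ by (6).

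## IV. Convergence rates for tumor dynamics

The tumor model considered in [1] is

$$\begin{aligned}\dot x_1&=0.09\,x_1\big(10-x_1-(0.9+u)x_2\big),\\ \dot x_2&=x_2(-0.5x_1+0.9x_3),\\ \dot x_3&=0.09\,x_3(10-x_3-0.9x_2).\end{aligned}$$

Its dormancy equilibrium is $x_e=(45,50,25)/7$ with $u_e=-0.4$. The linearization there is

$$A\approx\begin{bmatrix}-0.579&-0.289&0\\-3.571&0&6.429\\0&-0.289&-0.321\end{bmatrix},\qquad B\approx\begin{bmatrix}-4.133\\0\\0\end{bmatrix}.$$

This pair is controllable, since $A$ is upper Hessenberg with nonzero subdiagonal and $B$ is a nonzero multiple of the first basis vector.

The CLF of [1] is the quadratic form in $\tilde x=x-x_e$ with matrix

$$P=\begin{bmatrix}0.3564&-0.2472&-0.4017\\-0.2472&0.4597&0.3699\\-0.4017&0.3699&4.6665\end{bmatrix}.$$

The plane $B^\top P\tilde x=0$ is $\tilde x_1\approx0.694\tilde x_2+1.127\tilde x_3$. On it,

$$\tilde x^\top PA\tilde x\approx-0.740\,\tilde x_2^2-0.782\,\tilde x_2\tilde x_3-1.135\,\tilde x_3^2,$$

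which is negative definite. So this CLF is nondegenerate.

The three barrier functions of [1] are positive at $x_e$. Theorem III.4 therefore applies with $\lambda^*=\infty$ on small sublevel sets of the CLF, and on any larger compact $\Omega$ that carries an admissible feedback. On such a set, the model can be brought to dormancy at any exponential rate without changing the CLF or the CBFs. The constants and gains depend on the rate, and dose limits are not taken into account.

## V. Conclusions

For a nondegenerate CLF that admits a safe stabilizing feedback, and without input bounds, the supremum of the rates of admissible Lipschitz static laws equals the unconstrained value $\lambda^*$. Laws that are differentiable at the equilibrium have a finite limit even for controllable plants. For controllable linear plants with a quadratic CLF, periodic gains attain every rate with a bounded delay and no peaking. A degenerate convex CLF, in contrast, can limit the rate for every input.

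We have not determined the least gain needed for a given rate. We also leave open whether a continuous *static* feedback can give finite-time convergence while decreasing an arbitrary nondegenerate CLF.

## References

[1] J. J. H. van Gemert, M. Lazar and S. Weiland, "On unifying control barrier and Lyapunov functions using QP and Sontag's formula with an application to tumor dynamics," arXiv:2403.14226, 2024.

[2] E. D. Sontag, "A 'universal' construction of Artstein's theorem on nonlinear stabilization," *Systems & Control Letters*, vol. 13, 1989.

[3] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[4] S. Grammatico, F. Blanchini and A. Caiti, "Control-sharing and merging control Lyapunov functions," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[5] B. Wang and M. Krstic, "Universal formula families for safe stabilization of single-input nonlinear systems," arXiv:2603.22654, 2026.

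[6] M. Li, Z. Sun, P. J. W. Koelewijn and S. Weiland, "A tunable universal formula for safety-critical control," arXiv:2403.06285, 2024.

[7] S. Fan, G. Pan and H. Werner, "Concave comparison functions for accelerating constrained Lyapunov decay," arXiv:2511.14626, 2025.

[8] R. N. Izmailov, "The peak effect in stationary linear systems with scalar inputs and outputs," *Automation and Remote Control*, vol. 48, 1987.

[9] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Automatic Control*, vol. 36, 1991.

[10] D. Hinrichsen, E. Plischke and F. Wirth, "State feedback stabilization with guaranteed transient bounds," in *Proc. MTNS*, 2002.

[11] G. Halikias, A. Papageorgiou and N. Karcanias, "Non-overshooting stabilisation via state and output feedback," *International Journal of Control*, vol. 83, 2010.

[12] L. Ntogramatzidis, J.-F. Trégouët and R. Schmid, "Globally monotonic tracking control of multivariable systems," arXiv:1402.5181, 2014.

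[13] A. Polyakov and M. Krstic, "Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback," arXiv:2202.07717, 2022.

[14] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[15] J.-M. Coron and E. Trélat, "Global steady-state controllability of one-dimensional semilinear heat equations," *SIAM J. Control and Optimization*, vol. 43, 2004.

[16] R. R. Burridge, A. A. Rizzi and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *International Journal of Robotics Research*, vol. 18, 1999.

[17] Y. Song, Y. Wang, J. Holloway and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[18] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Automatic Control*, vol. 13, 1968.
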